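\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\begin{document}

\title{Drift of the Consensus Vector and Synchronization for Multi-Weighted and Directed Complex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a directed network, the normalized left eigenvector (NLEVec) of the coupling matrix gives the share of each node in the consensus value. We ask where these shares can lie when there are several strongly connected coupling matrices and only their NLEVec are known. Suppose that there are $N$ nodes and that every NLEVec is within Hilbert projective distance $\delta$ of a positive normalized vector $\theta$. For constant coupling strengths, we find all possible share vectors; they are within distance $(N-1)\delta$ of $\theta$. For time-varying strengths, we prove that the share of node $i$ is at most $\theta_i\exp((2^{N-1}-1)\delta)$, and that this factor is optimal over all $\theta$ and all networks. Growth that is doubly exponential in $N$ occurs even for two fixed matrices whose NLEVec agree, up to normalization, at all nodes but one. The extremal examples have very uneven $\theta$. We deduce synchronization and pinning criteria that put no restriction on $\delta$, for Lipschitz node dynamics with positive diagonal inner matrices, or one-sided Lipschitz dynamics with identity inner matrices. The doubly exponential loss in the synchronization criterion is shown to be unavoidable.
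\end{abstract}

\section{Introduction}
The synchronization of a directed network is usually studied through the normalized left eigenvector (NLEVec) for the zero eigenvalue of its coupling matrix \cite{murray}, \cite{wu2005}, \cite{luchen}. This vector identifies the average of the states that the coupling conserves, and it supplies the weights of a Lyapunov function. It plays the same part in pinning control \cite{pin}.

A multi-weighted network has several coupling matrices, or layers, each with its own NLEVec. Liu \cite{liu} proved synchronization for two layers whose NLEVec are close enough, with a tolerance that depends on the matrices. His Lyapunov function uses a convex combination of the two vectors. This choice was suggested by an example in which the NLEVec of $G^1+G^2$ lies entrywise between those of $G^1$ and $G^2$. Later work uses the NLEVec of the summed matrix itself, one state coordinate at a time \cite{xu}. Criteria in the form of matrix inequalities are given in \cite{wu2020}.

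Related estimates come from Markov chains and consensus theory. \cite{maes} bounded ratios of stationary probabilities by products of rate ratios along paths. For time-varying coupling, the NLEVec is replaced by Kolmogorov's absolute probability vector \cite{kol}, and \cite{touri} used this vector in a quadratic Lyapunov function. \cite{ht} proved convergence under a cut-balance condition. The balance constant obtained there from a left eigenvector $\xi$ is $\max_i\xi_i/\min_i\xi_i$, which can be large even when all layers have the same NLEVec. In discrete time, \cite[Problem 4.1]{sz} asked when a time-inhomogeneous chain stays comparable with a fixed measure, and \cite{engine} bounded the distributions reachable by alternating stochastic matrices with two prescribed invariant vectors.

However, the example in \cite{liu} raises a question that, to our knowledge, has not been considered: \emph{if only the NLEVec of the layers are known, where can the corresponding vector of the whole network be?} We call it the consensus vector. Let every NLEVec be within Hilbert distance $\delta$ of a vector $\theta$. Our answers, for strongly connected layers, are as follows.

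1. For constant coupling strengths, we characterize the possible consensus vectors. Their distance from $\theta$ is at most $(N-1)\delta$, and they need not lie between the NLEVec.

2. For time-varying strengths, the consensus vector is at most $e^{(2^{N-1}-1)\delta}\theta$, whatever the edge weights and the switching are. The number $2^{N-1}-1$ is exact in the worst case over $\theta$. If $3$ divides $N$, two fixed layers can already approach the exponent $2^{N/3}\delta$, although the same layers stay within distance $2\delta$ for all constant strengths. We also prove a lower bound, whose exponent is optimal up to a factor of two.

3. In the resulting synchronization and control criteria, the rates of the layers add up to within a factor $e^{-(2^N-1)\delta}$. For synchronization with $N\ge3$, this factor cannot be raised above $e^{-2^{N-2}\delta}$.

Section \ref{const} treats constant strengths and Section \ref{vary} treats time-varying ones. Section \ref{sync} applies the bounds to synchronization and control, and Section \ref{con} concludes.

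\section{Consensus vector for constant coupling strengths}\label{const}

\subsection{Network model}
Consider the network
\begin{align}\label{model}
\dot z_i=h(z_i)+\sum_{m=1}^Mc_m(t)\sum_{j=1}^NG^m_{ij}\Gamma^mz_j,
\end{align}
where $i=1,\cdots,N$, $N\ge2$, $z_i\in R^n$, and $h$ is continuous. Each $G^m$ is a coupling matrix, that is, a Metzler matrix with zero row sums. It is strongly connected, and $\xi^m>0$ is its NLEVec: $(\xi^m)^TG^m=0$ and $\one^T\xi^m=1$. The inner matrices are $\Gamma^m=\mathrm{diag}(\gamma^m_1,\cdots,\gamma^m_n)>0$. The strengths $c_m(t)\ge0$ are piecewise continuous, so the layers may be tuned or switched separately. Put $G(t)=\sum_mc_m(t)G^m$.

\begin{mydef}
A consensus vector of $G(t)$ is a positive normalized solution of
\begin{align}\label{adj}
\dot\psi(t)^T=-\psi(t)^TG(t),\quad t\ge0.
\end{align}
\end{mydef}

This is the absolute probability vector of \cite{kol} in continuous time. The number $\psi(t)^Tx(t)$ is conserved along $\dot x=G(t)x$. If this system reaches consensus from every initial state, the limit is $\psi(0)^Tx(0)$, and so $\psi$ is unique. For constant strengths, not all zero, $\psi$ is the NLEVec of $G$.

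We compare positive vectors by Hilbert's projective distance
\begin{align*}
d(\xi,\theta)=\max_{i,j}\log\frac{\xi_i\theta_j}{\xi_j\theta_i}.
\end{align*}
Throughout, $\theta$ is a positive normalized vector and
\begin{align}\label{near}
d(\xi^m,\theta)\le\delta,\quad m=1,\cdots,M.
\end{align}
The number $\delta$ need not be small. A \emph{cut} is a nonempty proper set $S$ of nodes. We write $\one_S$ for its indicator and $\mu(S)=\sum_{i\in S}\mu_i$.

\begin{mylem}\label{cut}
If $\min_{i\in S}\mu_i/\xi^m_i\ge\max_{j\notin S}\mu_j/\xi^m_j$ for a cut $S$, then $\mu^TG^m\one_S\le0$. If the first inequality is strict, so is the second.
\end{mylem}

\begin{proof}
We have
\begin{align*}
\mu^TG^m\one_S=\sum_{i\in S,j\notin S}\mu_jG^m_{ji}-\sum_{i\in S,j\notin S}\mu_iG^m_{ij}.
\end{align*}
For $\mu=\xi^m$, the two sums have the same value $F>0$. In general, their difference is therefore at most $F(\max_{j\notin S}\mu_j/\xi^m_j-\min_{i\in S}\mu_i/\xi^m_i)$.
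\end{proof}

Our examples are built from symmetric \emph{conductances} $w_{ij}=w_{ji}\ge0$ and a positive vector $\xi$, by setting
\begin{align}\label{cond}
G_{ij}=w_{ij}/\xi_i,\quad i\ne j.
\end{align}
The resulting coupling matrix satisfies
\begin{align}\label{flow}
(\mu^TG)_j=\sum_iw_{ij}(\mu_i/\xi_i-\mu_j/\xi_j),
\end{align}
so $\xi^TG=0$. Adding a small $\eta>0$ to all conductances makes $G$ strongly connected and keeps $\xi^TG=0$. We call this step \emph{completion}.

\subsection{The possible consensus vectors}
Constant positive strengths can be absorbed into the matrices, so the problem becomes: \emph{which vectors are the NLEVec of $\sum_mG^m$, when $\xi^1,\cdots,\xi^M$ are prescribed?} For a positive normalized $\psi$, let
\begin{align*}
u^m_i=\psi_i/\xi^m_i,\qquad g_m(S)=\min_{i\in S}u^m_i-\max_{j\notin S}u^m_j.
\end{align*}

\begin{mythm}\label{static}
There are strongly connected coupling matrices $G^m$ with NLEVec $\xi^m$ and $\psi^T\sum_mG^m=0$ if and only if, for every cut $S$, either $g_m(S)<0$ for some $m$, or $g_m(S)=0$ for all $m$.
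\end{mythm}

\begin{proof}
If the condition fails at $S$, Lemma \ref{cut} gives $\psi^T\sum_mG^m\one_S<0$. This proves necessity.

For sufficiency, fix $m$ and a cut of the form $S=\{i:u^m_i\ge t\}$. Since $g_m(S)>0$, there are $m'$, $i\in S$ and $j\notin S$ with $u^{m'}_j>u^{m'}_i$. Walk from $i$ to $j$ through one node for each intermediate value of $u^m$, in decreasing order. Give each step $(k,l)$ the conductance $1/(u^m_k-u^m_l)$ in layer $m$, and give $(j,i)$ the conductance $1/(u^{m'}_j-u^{m'}_i)$ in layer $m'$. By (\ref{flow}), these edges carry a unit flow around a cycle, so they contribute zero to $\psi^T\sum_mG^m$.

Add up these conductances over all pairs $(m,S)$. In each layer $m$, also join all nodes with equal values of $u^m$; such edges carry no flow. The walk for $(m,S)$ joins the lowest value of $u^m$ in $S$ to the highest value outside $S$. Hence every layer is connected.
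\end{proof}

\begin{mycor}\label{path}
Let $\ell$ be the largest length of a path without repeated nodes, when the step from $i$ to $j$ has length
\begin{align*}
D_{ij}=\max_m\log\frac{\xi^m_i\theta_j}{\xi^m_j\theta_i}.
\end{align*}
The supremum of $d(\psi,\theta)$ over the vectors in Theorem \ref{static} is $\ell$. In particular, $d(\psi,\theta)\le(N-1)\delta$.
\end{mycor}

\begin{proof}
Draw an arc from $i$ to $j$ if $u^m_i\le u^m_j$ for some $m$. By Theorem \ref{static}, an arc leaves every cut, so this graph is strongly connected. On an arc we have $\log(\psi_i\theta_j/(\psi_j\theta_i))\le D_{ij}$. Summing along paths gives $d(\psi,\theta)\le\ell$.

Conversely, extend a longest path to a path through all nodes. Put each of its edges $(i,j)$ in a layer $m$ that attains $D_{ij}$, and define $\psi$ by $u^m_i=u^m_j$ on these edges. The sum of the layers is strongly connected, its NLEVec is $\psi$, and $d(\psi,\theta)\ge\ell$. Completion changes this NLEVec by an arbitrarily small amount.
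\end{proof}

\begin{myrem}
Two layers can give $\ell=(N-1)\delta$: multiply the odd-numbered entries of $\theta$ by $e^{\delta}$ for $\xi^1$ and by $e^{-\delta}$ for $\xi^2$, and normalize. For layers of the form (\ref{cond}), the upper bound in Corollary \ref{path} also follows from the path bounds of \cite{maes}. The corollary covers all directed layers.
\end{myrem}

{\bf Example 1:} The matrices
\begin{align*}
G^1=\begin{bmatrix}-4&4&0\\4&-5&1\\0&1&-1\end{bmatrix},\quad
G^2=\begin{bmatrix}-2&2&0\\1&-5&4\\0&8&-8\end{bmatrix}
\end{align*}
have NLEVec $(1,1,1)^T/3$ and $(1,2,1)^T/4$. The NLEVec of their sum is $(15,18,10)^T/43$. Its first entry is larger than both first entries, and its third is smaller than both third entries.

\section{Consensus vector for time-varying coupling strengths}\label{vary}
By Corollary \ref{path}, the NLEVec of each nonzero frozen matrix $G(t)$ is within distance $(N-1)\delta$ of $\theta$. This leads to the main question: \emph{does the consensus vector also obey a bound that depends only on $N$ and $\delta$, and if so, what is the best one?}

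\subsection{A bound for arbitrary strengths}

\begin{mydef}
Let $\Sigma=\{\theta(S):S\text{ is a cut}\}$ and $\theta_{\min}=\min_i\theta_i$. The drift index of $\theta$ is
\begin{align*}
Q=\min\{|\Sigma|,\ 1/\theta_{\min}\}.
\end{align*}
\end{mydef}

Put $H=2^{N-1}-1$. There are $2H$ cuts, so $Q\le2H$.

\begin{mythm}\label{bound}
Under (\ref{near}), there are constants $\alpha,\beta$, depending only on $\theta$ and $\delta$, with
\begin{align*}
\beta/\alpha=e^{Q\delta},\quad \beta\le e^{Q\delta/2},\quad \alpha\ge2/(1+e^{Q\delta}),
\end{align*}
such that every choice of strengths admits a consensus vector with $\alpha\theta\le\psi(t)\le\beta\theta$ for all $t$. In particular,
\begin{align}\label{main}
\frac{2}{1+e^{2H\delta}}\le\frac{\psi_i(t)}{\theta_i}\le e^{H\delta}.
\end{align}
\end{mythm}

\begin{proof}
We construct a polytope that (\ref{adj}) preserves in backward time. For $y\in[0,1]$, set
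\begin{align*}
\nu(y)=|\{p\in\Sigma:p>y\}|-|\Sigma|/2
\end{align*}
if $Q=|\Sigma|$, and $\nu(y)=(1/2-y)/\theta_{\min}$ otherwise. In both cases $\nu$ is nonincreasing, $|\nu|\le Q/2$, and
\begin{align}\label{drop}
\nu(y)\ge\nu(y+\theta_{\min})+1
\end{align}
whenever $p-\theta_{\min}<y<p$ for some $p\in\Sigma$. Taking complements shows that $\Sigma$ is symmetric about $1/2$, so $\nu(1-y)=-\nu(y)$ almost everywhere. Therefore
\begin{align*}
Z=\int_0^1e^{\delta\nu}dy=\int_0^1\cosh(\delta\nu)dy\in[1,\cosh(Q\delta/2)].
\end{align*}
Take $\alpha=e^{-Q\delta/2}/Z$ and $\beta=e^{Q\delta/2}/Z$. The function $\varphi(p)=Z^{-1}\int_0^pe^{\delta\nu}dy$ is concave, has slopes in $[\alpha,\beta]$, and satisfies $\varphi(0)=0$, $\varphi(1)=1$. Define
\begin{align*}
\mathcal P=\{\mu:\one^T\mu=1,\ \mu(S)\le\varphi(\theta(S))\text{ for all }S\}.
\end{align*}
By concavity, $\theta\in\mathcal P$. Every $\mu\in\mathcal P$ satisfies
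\begin{align*}
\alpha\theta_i\le1-\varphi(1-\theta_i)\le\mu_i\le\varphi(\theta_i)\le\beta\theta_i.
\end{align*}

Suppose that $\mu\in\mathcal P$ and $\mu(S)=\varphi(p)$ for a cut $S$ with $\theta(S)=p$. Let $i\in S$ and $j\notin S$. The constraints for $S\setminus\{i\}$ and $S\cup\{j\}$, together with concavity, give
\begin{align*}
\frac{\mu_i}{\theta_i}&\ge\frac{\varphi(p)-\varphi(p-\theta_i)}{\theta_i}\ge\frac{\varphi(p)-\varphi(p-\theta_{\min})}{\theta_{\min}},\\
\frac{\mu_j}{\theta_j}&\le\frac{\varphi(p+\theta_j)-\varphi(p)}{\theta_j}\le\frac{\varphi(p+\theta_{\min})-\varphi(p)}{\theta_{\min}}.
\end{align*}
By (\ref{drop}), $\mu_i/\theta_i\ge e^\delta\mu_j/\theta_j$. By (\ref{near}), it follows that $\mu_i/\xi^m_i\ge\mu_j/\xi^m_j$ for every $m$. Lemma \ref{cut} now gives $\mu^TG^m\one_S\le0$.

Thus the direction $(G^m)^T\mu$ violates no active constraint. Applying this at the finitely many vertices of $\mathcal P$, we see that $I+\epsilon(G^m)^T$ maps $\mathcal P$ into itself for all small $\epsilon\ge0$. By convexity, so does $I+\epsilon G(t)^T$, uniformly on bounded time intervals. Euler approximation then shows that the solution of (\ref{adj}) with $\psi(T)=\theta$ lies in $\mathcal P$ on $[0,T]$. Finally, let $T\to\infty$ along a sequence for which $\psi(0)$ converges. The limiting solution stays in $\mathcal P$ for all $t\ge0$.
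\end{proof}

\begin{myrem}
The polytope $\mathcal P$ is defined by a Lorenz curve, a standard device in majorization; see, e.g., \cite{engine}. For uniform $\theta$ we have $Q=N-1$, and its invariance is essentially dual to \cite[Lemma 2]{ht}. Placing a corner at every subset sum is what gives a bound independent of $\theta$. Continuous time is essential. By \cite[Theorem 7]{engine}, products of stochastic matrices that fix either the uniform vector or one nonuniform vector can approach every distribution.
\end{myrem}

\subsection{Sharpness for a network with many weighted matrices}
The proof above pays once for each cut, and we now show that this count is exact. For $\delta>0$, let
\begin{align}\label{pm}
v^\pm=(1,\cdots,1,e^{\pm\delta})^T,\qquad \xi^\pm_i=\theta_iv^\pm_i/\theta^Tv^\pm.
\end{align}
Then $d(\xi^\pm,\theta)=\delta$. If every layer has NLEVec $\xi^+$ or $\xi^-$, then $D_{ij}=0$ unless $i=N$ or $j=N$. Hence all constant strengths give $d(\psi,\theta)\le2\delta$.

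\begin{mythm}\label{many}
Let $N\ge2$, $\delta>0$, $\epsilon>0$ and $\sigma\in\{1,-1\}$. There are a vector $\theta$, finitely many strongly connected layers with NLEVec in $\{\xi^+,\xi^-\}$, and periodic strengths, whose unique consensus vector satisfies
\begin{align*}
|\log(\psi_N(0)/\theta_N)-\sigma(2^{N-1}-1)\delta|<\epsilon.
\end{align*}
\end{mythm}

The idea is that a node with very small $\theta_i$ can shuttle weight between two heavier nodes, and can then be reused elsewhere at negligible cost. Each additional node doubles the attainable logarithmic ratio. Similar recursions occur in reversible pebbling \cite{bennett}, algorithmic cooling \cite{cool}, and cascades of voltage doublers \cite{pump}.

During the construction, the \emph{masses} $\theta_i$ are not normalized, and a vector $\mu$ is described by $u_i=\mu_i/\theta_i$. For a set $A$ and a positive \emph{profile} $v$ on $A$, the \emph{averaging} $E[A,v]$ is the linear map
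\begin{align*}
u_i\mapsto v_i\frac{\sum_{j\in A}\theta_ju_j}{\sum_{j\in A}\theta_jv_j},\quad i\in A,
\end{align*}
which leaves the other entries unchanged. It preserves $\theta^Tu$. The \emph{pump} $P^\omega_{pq}=E[\{p,q\},(e^\omega,1)]$ enforces $u_p=e^\omega u_q$.

Suppose that the profiles of several averagings are proportional to restrictions of one positive vector $v$. These averagings are then orthogonal projections for the inner product $\sum_i\theta_iu_iu_i'/v_i$. The powers of a product of two orthogonal projections converge to the projection onto the intersection of their ranges. For example,
\begin{align}\label{merge}
\lim_{k\to\infty}(P^\omega_{pr}P^\omega_{rq})^k=E[\{p,r,q\},(e^{2\omega},e^\omega,1)].
\end{align}

A \emph{word} is a finite composition of averagings. Call a matrix $U$ with $\theta^TU=\theta^T$ \emph{regular} if its eigenvalue $1$ is algebraically simple. Its \emph{fixed vector} is then defined by $Uu=u$ and $\theta^Tu=\theta^T\one$. Among pairs $(U,\theta)$ with $\theta^TU=\theta^T$, regularity is an open condition and the fixed vector is continuous. So the factors of a regular word may be replaced by good enough approximations that preserve $\theta^Tu$.

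\begin{mylem}\label{extend}
Take a regular word $U$. Add new nodes to its averaging sets and extend the profiles, so that every new node occurs at least once. Here an identity factor may be regarded as an averaging over one old node. If the new masses are small enough, the new word is regular. As they tend to zero, the old entries of its fixed vector tend to the fixed vector of $U$.
\end{mylem}

\begin{proof}
Every averaging set contains an old node, so the new word has a limit as the new masses vanish. In this limit the old entries evolve by $U$, and every new entry is overwritten by a function of the old ones. The limit is therefore $\left[\begin{smallmatrix}U&0\\ *&0\end{smallmatrix}\right]$. This matrix is regular, and its fixed vector extends that of $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Let $\omega_k=2^{N-k}\delta$. We claim that, for each $k\le N$, there are masses on $\{1,\cdots,k\}$ and a regular word with two properties. Its factors are pumps $P^{\omega_k}$ that involve node $k$. Its fixed vector has $\log u_k$ as close as desired to $\sigma(\omega_2+\cdots+\omega_k)$.

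For $k=1$, take the empty word. Given a word for $k$, add the node $r=k+1$ and put $\omega=\omega_{k+1}$. Replace each pump $P^{2\omega}_{pq}$ by the three-node averaging in (\ref{merge}). At the end of the word, apply $P^\omega_{rk}$ if $\sigma=1$, and $P^\omega_{kr}$ if $\sigma=-1$. By Lemma \ref{extend}, for small $\theta_r$ the word is regular and $u_k$ is almost unchanged. The last factor gives $u_r=e^{\sigma\omega}u_k$. Now fix $\theta_r$, and replace each three-node averaging by a high power of $P^\omega_{pr}P^\omega_{rq}$. This proves the claim.

For $k=N$ we have $\omega_2+\cdots+\omega_N=H\delta$. Every factor is $P^\delta_{Np}$ or $P^\delta_{pN}$, that is, an averaging over $\{p,N\}$ with profile $v^+$ or $v^-$. Let $G$ be given by (\ref{cond}) with the single edge $\{p,N\}$ and the corresponding vector $\xi^\pm$. Then the factor is the limit of $\mu^T\mapsto\mu^Te^{tG}$ as $t\to\infty$. Fix a large $t$, and then complete all these layers with a small $\eta$.

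Switch the layers on one at a time, in the order opposite to that of the word, and repeat with period $T$. By (\ref{adj}), the map $\psi(T)\mapsto\psi(0)$ approximates the word. The transition matrix of $\dot x=G(t)x$ over one period is positive and stochastic. Hence consensus is reached, and the unique consensus vector is periodic. After normalizing $\theta$, the vector $(\psi_i(0)/\theta_i)$ is the fixed vector of this approximation.
\end{proof}

\subsection{Drift for a network with two weighted matrices}
The construction above uses up to $2(N-1)$ layers. Doubly exponential drift also occurs with two matrices, as in \cite{liu}, once their strengths may alternate. The length of each activation selects the edges that have time to act.

\begin{mythm}\label{two}
Let $N=3K$, $\delta>0$, $\epsilon>0$ and $\sigma\in\{1,-1\}$. There are a vector $\theta$, two strongly connected layers $G^1,G^2$ with NLEVec $\xi^-,\xi^+$, periodic strengths, and a node $s$, such that the unique consensus vector satisfies
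\begin{align*}
|\log(\psi_s(0)/\theta_s)-\sigma2^K\delta|<\epsilon.
\end{align*}
\end{mythm}

\begin{proof}
Edges will be added in generations $1,\cdots,K$. Let $A^m_l$ average over each connected component of the edges of layer $m$ that have generation at least $l$. The profiles are constant until the last node is added.

At stage $k$ there are $3k-1$ nodes, two of which are terminals $p,q$, and there are edges of generations less than $k$. We maintain a regular word in the maps $A^m_l$, $l\le k$, and the pump $P^{\omega_k}_{pq}$, where now $\omega_k=2^{K-k+1}\delta$. The pump occurs at least once.

At stage $1$, the word is $P^{\omega_1}_{pq}$ followed by $A^1_1$, which is still the identity. Take $s=p$ if $\sigma=1$ and $s=q$ if $\sigma=-1$. Give $s$ a much smaller mass than the other node. Then $\log u_s$ is close to $\sigma2^K\delta$. All later steps change $u_s$ by arbitrarily small amounts.

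To pass from stage $k$ to $k+1$, put $\omega=\omega_{k+1}$. First add a light node $r$. By Lemma \ref{extend} and (\ref{merge}), we can replace every $P^{2\omega}_{pq}$ by a high power of $P^\omega_{pr}P^\omega_{rq}$. Next add two new terminals $p',q'$, with these edges of generation $k$:
\begin{align*}
\text{layer 1: }\{p,p'\},\{r,q'\};\qquad
\text{layer 2: }\{r,p'\},\{q,q'\}.
\end{align*}
Replace $P^\omega_{pr}$ and $P^\omega_{rq}$, respectively, by
\begin{align*}
&E[\{p,p',q',r\},(e^\omega,e^\omega,1,1)],\\
&E[\{r,p',q',q\},(e^\omega,e^\omega,1,1)].
\end{align*}
The new nodes are leaves in both layers, so they enlarge the sets of each $A^m_l$ without merging any. Lemma \ref{extend} therefore applies. Fix small masses for $p',q'$. The two displayed averagings are the limits of the powers of $A^1_kP^\omega_{p'q'}$ and $A^2_kP^\omega_{p'q'}$. Replacing them by high powers gives stage $k+1$.

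At stage $K$ the pump is $P^{2\delta}_{pq}$. Add node $N$, with edges of generation $K$ to $p$ in layer 1 and to $q$ in layer 2. From now on, $A^1_l$ has profile $v^-$ and $A^2_l$ has profile $v^+$. Then $A^1_K=P^\delta_{pN}$ and $A^2_K=P^\delta_{Nq}$. By Lemma \ref{extend} and (\ref{merge}), each remaining pump can be replaced by a high power of $A^1_KA^2_K$. The word now contains only the maps $A^m_l$.

Give the edges of generation $l$ the conductance $R^l$, and define $G^1,G^2$ by (\ref{cond}) with $\xi^-,\xi^+$. For $t=R^{1/2-l}$, the generations below $l$ contribute $O(R^{-1/2})$ to $tG^m$. The remaining part is self-adjoint in the inner product of the averagings, and its nonzero eigenvalues tend to $-\infty$, since all its conductances are at least $R^{1/2}$. The exponentials involved are stochastic matrices. Hence the variation-of-constants formula shows that $\mu^T\mapsto\mu^Te^{tG^m}$ tends to $A^m_l$ as $R\to\infty$. Fix one large $R$ for all factors. Then complete the two layers and switch them as in the proof of Theorem \ref{many}.
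\end{proof}

\begin{myrem}
These examples use widely separated masses and time scales. Uneven masses are necessary, because $Q\le1/\theta_{\min}$. Theorem \ref{many} shows that the upper bound in (\ref{main}) is exact. The lower bound is exact to first order in $\delta$. For general $\delta$, we only know that the best lower bound lies between $2/(1+e^{2H\delta})$ and $e^{-H\delta}$.
\end{myrem}

\section{Synchronization and control under time-varying coupling strengths}\label{sync}

\subsection{Synchronization problem}
For a positive vector $\mu$ and $x\in R^N$, let
\begin{align*}
\Var_\mu(x)&=\min_y\sum_i\mu_i(x_i-y)^2,\\
\mathcal E^m_\mu(x)&=\frac12\sum_{i,j}\mu_iG^m_{ij}(x_i-x_j)^2.
\end{align*}
Both are nondecreasing and homogeneous in $\mu$. Let $a_m>0$ be the largest number with $\mathcal E^m_{\xi^m}\ge a_m\Var_{\xi^m}$. This is the rate that the NLEVec method gives for layer $m$ alone \cite{wu2005}, \cite{luchen}. We ask: \emph{how much of the total rate of the layers does the network retain?} Put
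\begin{align*}
a(t)=\min_k\sum_mc_m(t)\gamma^m_ka_m,\qquad \kappa=e^{-(Q+1)\delta},
\end{align*}
so that $\kappa\ge e^{-(2^N-1)\delta}$. We consider two cases.

Case 1: $\Gamma^m=I_n$ for all $m$, and $(x-y)^T(h(x)-h(y))\le L_h\|x-y\|^2$ for all $x,y$. Put $L=L_h$.

Case 2: $\|h(x)-h(y)\|\le L_h\|x-y\|$ for all $x,y$. Put $L=e^{Q\delta/2}L_h$.

\begin{mythm}\label{rate}
Under (\ref{near}), in either case, network (\ref{model}) synchronizes exponentially if
\begin{align}\label{crit}
L<\kappa\liminf_{t\to\infty}\frac1t\int_0^ta(s)ds.
\end{align}
\end{mythm}

\begin{proof}
Let $z^k,f^k\in R^N$ collect the $k$th coordinates of the $z_i$ and the $h(z_i)$. As in \cite{xu}, we treat each coordinate separately. Let $\psi^k(t)$ be the consensus vector from Theorem \ref{bound} for the strengths $c_m(t)\gamma^m_k$. Following \cite{touri}, define
\begin{align*}
V(t)=\frac12\sum_k\Var_{\psi^k(t)}(z^k(t)).
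\end{align*}
By (\ref{adj}) and the zero row sums,
\begin{align*}
\dot V=\sum_k\mathrm{Cov}_{\psi^k}(z^k,f^k)-\sum_{k,m}c_m\gamma^m_k\mathcal E^m_{\psi^k}(z^k),
\end{align*}
where $\mathrm{Cov}_\psi(x,f)=\frac12\sum_{i,j}\psi_i\psi_j(x_i-x_j)(f_i-f_j)$.

Let $s_m=\min_i\theta_i/\xi^m_i$. Then $\psi^k\ge\alpha s_m\xi^m$ and $s_m\xi^m\ge e^{-\delta}\theta\ge e^{-\delta}\psi^k/\beta$. Therefore
\begin{align}\label{comp}
\mathcal E^m_{\psi^k}\ge\alpha s_ma_m\Var_{\xi^m}\ge\kappa a_m\Var_{\psi^k}.
\end{align}

In Case 1, we take all $\psi^k$ equal, and the sum of the covariances is at most $2L_hV$. In Case 2,
\begin{align*}
\sum_k\Var_{\psi^k}(f^k)&\le\frac\beta2\sum_{i,j}\theta_i\theta_j\|h(z_i)-h(z_j)\|^2\\
&\le\beta L_h^2\sum_k\Var_\theta(z^k)\le2L^2V,
\end{align*}
so the sum of the covariances is at most $2LV$ by the Cauchy--Schwarz inequality. In both cases, $\dot V\le2(L-\kappa a(t))V$. Since $\psi^k\ge\alpha\theta$, the differences $z_i-z_j$ decay exponentially.
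\end{proof}

\begin{myrem}
Unlike the criterion of \cite{liu}, Theorem \ref{rate} allows any distance between the NLEVec and separate time-varying strengths. For general diagonal $\Gamma^m$, however, it needs a Lipschitz $h$, whereas \cite{liu} needs only the one-sided condition. For constant strengths in Case 1, Corollary \ref{path} and the same proof allow $\kappa=e^{-\ell-\delta}\ge e^{-N\delta}$. For layers with NLEVec of the form (\ref{pm}), this is at least $e^{-3\delta}$.
\end{myrem}

The next result uses layers of that same form. It shows that the doubly exponential loss belongs to the dynamics, and cannot be removed by another Lyapunov function.

\begin{mythm}\label{slow}
Let $N\ge3$, $\delta>0$, $\rho=e^{-2^{N-2}\delta}$ and $\kappa'>\rho$. There is a network (\ref{model}) satisfying (\ref{near}) for some $\theta$, with periodic strengths, $n=1$, $\Gamma^m=1$ and $h(z)=L_hz$, $L_h>0$, which satisfies (\ref{crit}) with $\kappa'$ in place of $\kappa$ but does not synchronize. If $N=3K+1$, the same holds with $M=2$ and $\rho=e^{-2^K\delta}$.
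\end{mythm}

\begin{proof}
Fix a small $\epsilon>0$. Carry out the construction of Theorem \ref{many} or Theorem \ref{two}, with $\sigma=-1$, on a set $C$ of $N-1$ nodes. Stop before completion, and normalize so that $\theta(C)=1$. The period map is regular. Its fixed vector gives a periodic nonnegative normalized solution $\psi(t)$ of (\ref{adj}).

In the first construction, let $s$ be the last node, and add an empty layer, numbered $1$, with profile $v=v^+$. In the second, layer 1 has profile $v=v^-$. Put $\zeta_i=\theta_iv_i$. The last node can be taken arbitrarily light, so in both cases we can arrange
\begin{align*}
\psi_s(0)/\zeta_s\le(1+\epsilon)\rho,\qquad\zeta(C)\le1+\epsilon.
\end{align*}

In both cases, layer 1 has no edge at $s$. Moreover, each period can begin with an arbitrarily long activation of layer 1 without losing these properties. In the first case this layer is empty. In the second, the word ends with $A^1_1$, which is the limit of long activations. The entry $\psi_s$ is constant during this activation. Choosing it long enough, we get
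\begin{align*}
\int_0^Tc_1(t)\frac{\psi_s(t)}{\zeta_s}dt\le(1+2\epsilon)\rho T_1,\quad T_1=\int_0^Tc_1(t)dt,
\end{align*}
where $T$ is the period.

Add an isolated node $0$ with mass $\theta_0=\zeta_0=1/(\epsilon\rho)$ and profile entry $1$ in every layer. Define a coupling matrix $B$ by (\ref{cond}) with the vector $\zeta$, conductance $1$ on $\{0,s\}$, and conductance $R'$ on every pair in $C$. As $R'\to\infty$, the minimizers in the definition of the rate of $B$ become constant on $C$. So this rate tends to $1/\zeta(C)+1/\zeta_0$. Fix $R'$ so that it exceeds $1-\epsilon$.

Replace $G^1$ by $G^1+\tau B$ with $\tau>0$. Both summands have the left null vector $\zeta$, so $a_1\ge(1-\epsilon)\tau$. Hence the mean of $a(t)$ is at least $(1-\epsilon)\tau T_1/T$.

Let $\Phi(\tau)$ be the transition matrix of $\dot x=G(t)x$ over one period. The eigenvalue $1$ of $\Phi(0)$ is double, with spectral projection $\Pi=\one_C\psi(0)^T+\one_{\{0\}}\one_{\{0\}}^T$. The sum of the two eigenvalues that split from it is analytic in $\tau$, with derivative $\mathrm{tr}(\Pi\Phi'(0))$ at zero \cite[Ch. II]{kato}. By variation of constants,
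\begin{align*}
\mathrm{tr}(\Pi\Phi'(0))&=\int_0^Tc_1(t)\big[\psi(t)^TB\one_C+B_{00}\big]dt\\
&=-\int_0^Tc_1(t)\Big[\frac{\psi_s(t)}{\zeta_s}+\frac1{\zeta_0}\Big]dt.
\end{align*}
This number is negative and at least $-(1+3\epsilon)\rho T_1$. One of the two eigenvalues stays equal to $1$. For small $\tau$, the other is therefore a simple real eigenvalue $\lambda$ with
\begin{align*}
0<-\log\lambda<(1+4\epsilon)\rho\tau T_1.
\end{align*}
Complete all layers with $\eta$ so small that this remains true. Completion does not decrease $a_1$.

Take $L_h=-(\log\lambda)/T$. An eigenvector for $\lambda$ is not a multiple of $\one$, and it starts a periodic solution of (\ref{model}). So the network does not synchronize. The ratio of $L_h$ to the mean of $a(t)$ is at most $\rho(1+4\epsilon)/(1-\epsilon)$, which is less than $\kappa'$ for small $\epsilon$.
\end{proof}

\subsection{Control problem}
Let the target satisfy $\dot z=h(z)$. Add the term
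\begin{align*}
-\sum_mc_m(t)d^m\Gamma^m(z_1-z),\quad d^m>0,
\end{align*}
to the equation of node 1 in (\ref{model}). Let $b_m$ be the largest number such that
\begin{align*}
\mathcal E^m_{\xi^m}(x)+\xi^m_1d^mx_1^2\ge b_m\sum_i\xi^m_ix_i^2
\end{align*}
for all $x$. The left side vanishes only at $x=0$, so $b_m>0$, as in \cite{pin}.

\begin{mythm}
Under (\ref{near}), in Case 1 or Case 2, all nodes of the pinned network converge exponentially to $z(t)$ if (\ref{crit}) holds with $b_m$ in place of $a_m$.
\end{mythm}

\begin{proof}
Keep the vectors $\psi^k(t)$ of the unpinned network, and let $\tilde z^k$ collect the $k$th coordinates of $z_i-z$. Define $W=\frac12\sum_{k,i}\psi^k_i(\tilde z^k_i)^2$. The coupling, the controller and (\ref{adj}) contribute
\begin{align*}
-\sum_{k,m}c_m\gamma^m_k\big[\mathcal E^m_{\psi^k}(\tilde z^k)+\psi^k_1d^m(\tilde z^k_1)^2\big]
\end{align*}
to $\dot W$. By the comparisons used in (\ref{comp}), each bracket is at least $\kappa b_m\sum_i\psi^k_i(\tilde z^k_i)^2$. The node dynamics contribute at most $2LW$. In Case 1 this is immediate, and in Case 2 it follows from the Cauchy--Schwarz inequality and $\alpha\theta\le\psi^k\le\beta\theta$. Hence $W$ decays exponentially.
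\end{proof}

\section{Conclusion}\label{con}
The NLEVec of strongly connected layers confine the consensus vector of a multi-weighted network, whatever the edge weights are. With constant strengths, a discrepancy $\delta$ is amplified at most $N-1$ times. With time-varying strengths, the logarithm of a node's share can rise by $(2^{N-1}-1)\delta$ and no more. The worst-case loss of synchronization rate is also doubly exponential in $N$, even for two fixed layers.

Three constants remain undetermined. The worst-case decrease of a share has an exponent between $H\delta$ and $2H\delta$. The worst-case loss of synchronization rate has an exponent between $2^{N-2}\delta$ and $(2^N-1)\delta$. For two fixed layers and $N$ divisible by $3$, the largest increase has an exponent between $2^{N/3}\delta$ and $H\delta$.

\begin{thebibliography}{99}
\bibitem{murray} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
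\bibitem{wu2005} C. W. Wu, ``On Rayleigh--Ritz ratios of a generalized Laplacian matrix of directed graphs,'' \emph{Linear Algebra Appl.}, vol. 402, pp. 207--227, 2005.
\bibitem{luchen} W. Lu and T. Chen, ``New approach to synchronization analysis of linearly coupled ordinary differential systems,'' \emph{Physica D}, vol. 213, 2006.
\bibitem{pin} T. Chen, X. Liu, and W. Lu, ``Pinning complex networks by a single controller,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 54, 2007.
\bibitem{liu} X. Liu, ``Synchronization and control for multi-weighted and directed complex networks,'' arXiv:2103.15230.
\bibitem{xu} L. Xu and X. Liu, ``Prescribed-time synchronization of multiweighted and directed complex networks,'' arXiv:2206.13723.
\bibitem{wu2020} C. W. Wu, ``Synchronization in dynamical systems coupled via multiple directed networks,'' arXiv:2011.07206.
\bibitem{maes} C. Maes and K. Neto\v{c}n\'y, ``Heat bounds and the blowtorch theorem,'' arXiv:1207.1122.
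\bibitem{kol} A. Kolmogoroff, ``Zur Theorie der Markoffschen Ketten,'' \emph{Math. Ann.}, vol. 112, 1936.
\bibitem{touri} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{ht} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version),'' arXiv:1102.2361.
\bibitem{sz} L. Saloff-Coste and J. Z\'u\~niga, ``Merging and stability for time inhomogeneous finite Markov chains,'' arXiv:1004.2296.
\bibitem{engine} H. Wojew\'odka-\'Sci\c{a}\.zko, Z. Pucha{\l}a, and K. Korzekwa, ``Resource engines,'' arXiv:2304.09559.
\bibitem{bennett} C. H. Bennett, ``Time/space trade-offs for reversible computation,'' \emph{SIAM J. Comput.}, vol. 18, 1989.
\bibitem{cool} L. J. Schulman, T. Mor, and Y. Weinstein, ``Physical limits of heat-bath algorithmic cooling,'' \emph{Phys. Rev. Lett.}, vol. 94, 2005.
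\bibitem{pump} J. A. Starzyk, Y.-W. Jan, and F. Qiu, ``A DC--DC charge pump design based on voltage doublers,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 48, 2001.
\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\end{thebibliography}

\end{document}
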